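# Addition of Hellinger orders and the limit of small-noise calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Say that a law has order $\alpha$ if a shift by $t$ moves it by $O(t^\alpha)$ in squared Hellinger distance. We prove that orders add under convolution, up to the regular value two, with one logarithm when the sum equals two. The underlying product inequality holds for all independent random vectors, with an absolute constant. Every pair of nonincreasing densities on the half-line attains its summed form up to constants.

A version for mixtures limits the calibration of small noise. Suppose the latent law has order $\alpha$, and a bounded noise of size $b$ has order $\beta$ along a one-parameter affine group. With $N$ observations and $M=Nb^\alpha$, the minimax error for the group parameter has order at least $M^{-1/(\alpha+\beta)}$, $(M\log M)^{-1/2}$ or $M^{-1/2}$, according as $\alpha+\beta$ is below, at or above two. No form is assumed for the singularities. For all $\alpha,\beta\in(0,2)$, a support frontier attains this rate. For monotone latent and noise densities we obtain the sample complexity of scale calibration without regular variation. The inequality also bounds the Fisher information of a sum and removes the logarithmic loss from Varjú's high-entropy convolution theorem.

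## Contents

1. Introduction
2. Addition of orders in two-stage experiments
3. A sharp Hellinger inequality for convolutions
4. Calibrating small noise against a general latent law
5. Entropy of convolutions without logarithmic loss

## 1 Introduction

Small noise added to a known latent variable can sometimes be calibrated faster than the root rate. Schubr [1] finds three causes: a moving frontier, an interior cusp and a logarithmic pole. Each comes from an explicit convolution of power singularities. These calculations leave open how much information a convolution can carry in general. The two laws might have infinitely many singular points, oscillate in resonance at every scale, or meet along surfaces in higher dimension. Any of these structures might supply a faster mechanism.

We show that, among laws of given Hellinger orders below two, none is faster than a frontier. Data processing says only that the observation is as smooth as its smoother component. In fact the two orders add. Section 2 proves this for a general hidden variable observed through a Markov kernel. Section 3 gives the sharp form for convolutions. Section 4 derives the calibration limit and attains it at frontiers. Section 5 applies the inequality to entropy between scales.

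Throughout,
$$H^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad \tau(P,Q)=\int\frac{(p-q)^2}{p+q},$$
with $0/0=0$. We use the standard facts that $H$ is a metric, $H^2\le\tau\le2H^2$ and $H^2\le\|p-q\|_1$. Also $H^2$ is jointly convex and does not increase under Markov kernels. Random variables may stand for their laws. Put $h_X(v)=H^2(X,X+v)$, and for $0<d\le1$ put
$$\Lambda_\gamma(d)=\begin{cases}d^\gamma,&0<\gamma<2,\\ d^2\log(e/d),&\gamma=2,\\ d^2,&\gamma>2.\end{cases}$$

## 2 Addition of orders in two-stage experiments

A parameter moves a hidden variable, which is seen only through a kernel. Taking a second difference in the parameter lets us charge one increment to each stage. The main step passes from second differences of densities to second differences of their square roots, with no lower bound on any density.

### 2.1 Model and result

Let $\nu$ be a probability on a measurable space. Let $(\Phi_t)_{t\in\mathbb R}$ be measurable maps of that space, with $\Phi_0$ the identity and $\Phi_{s+t}=\Phi_s\Phi_t$. For a Markov kernel $K$ to any observation space, consider
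$$P_\theta=\int K(\Phi_\theta z)\,\nu(dz).$$
The moduli of the two stages are
$$A(t)=\sup_{z,\ |s|\le t}H^2\big(K(z),K(\Phi_sz)\big),\qquad B(t)=\sup_{|s|\le t}H^2(\nu,\Phi_s\nu).$$
Convexity and data processing give $H^2(P_\theta,P_{\theta+t})\le\min\{A(t),B(t)\}$. Define
$$\Psi(d)=d^2\Big\{A(1)+\int_d^1A(t)B(t)\,\frac{dt}{t^3}\Big\}.$$

**Theorem 2.1.**

*(a) There is an absolute constant $C$ such that, for all $\theta_0\in\mathbb R$ and $0<d\le1$,*
$$\sum_{k\in\mathbb Z}d\,e^{-|k|d}\,H^2\big(P_{\theta_0+kd},P_{\theta_0+(k+1)d}\big)\le C\Psi(d).\tag{1}$$

*(b) Suppose $A(t)\le at^\alpha$ and $B(t)\le Lt^\beta$ for $0<t\le1$, where $\alpha,\beta>0$ and $\gamma=\alpha+\beta\ne2$. Then*
$$\sup_\theta H^2(P_\theta,P_{\theta+d})\le C_{\gamma,L}\,a\,\Lambda_\gamma(d),\qquad 0<d\le1.$$
*If $\gamma>2$, the family is dominated and $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$. In particular it is differentiable in quadratic mean at every parameter.*

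At $\gamma=2$, part (a) gives order $d^2\log(e/d)$ on average. Section 2.5 shows that this average cannot in general be replaced by a supremum. For convolutions no averaging is needed.

The role of the Hellinger exponent in nonregular estimation is developed by Ibragimov and Has'minskii [2]. Le Cam and Yang [3] show that regularity survives loss of information. In part (b), neither stage need be regular. The inequality in Section 2.3 is a finite-difference counterpart of the integration by parts used for square roots of smooth functions, as in Lions and Villani [4]. Recovering first differences from second differences at coarser scales is the idea of Marchaud's inequality; see [5, Chapter 2].

### 2.2 A product bound for second differences

Let $\Phi$ be a measurable map and $\mu$ a probability. Write $p_0,p_1,p_2$ for densities of the three laws $\int K(\Phi^iz)\,\mu(dz)$, $i=0,1,2$. We claim that
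$$Q(p_0,p_1,p_2):=\int\frac{(p_0-2p_1+p_2)^2}{p_0+2p_1+p_2}\le4H^2(\mu,\Phi\mu)\,\sup_zH^2\big(K(z),K(\Phi z)\big).\tag{2}$$

Set
$$\varphi=\frac{p_0-2p_1+p_2}{p_0+2p_1+p_2},\qquad \psi(z)=\int\varphi\,dK(\Phi z)-\int\varphi\,dK(z).$$
Here $|\varphi|\le1$ and $Q=\int\psi\,d(\Phi\mu-\mu)$. Cauchy–Schwarz, applied once at each stage, gives
$$Q^2\le\tau(\mu,\Phi\mu)\int\psi^2\,d(\mu+\Phi\mu),$$
$$\psi(z)^2\le\tau\big(K(z),K(\Phi z)\big)\int\varphi^2\,d\big(K(z)+K(\Phi z)\big).$$
Integrating the last integral against $\mu+\Phi\mu$ yields $\int\varphi^2(p_0+2p_1+p_2)=Q$. Together with $\tau\le2H^2$, this proves (2).

Each $\Phi_\theta$ has a measurable inverse and so preserves Hellinger distance. Hence, for every $\theta$,
$$Q(p_{\theta-t},p_\theta,p_{\theta+t})\le4A(t)B(t).\tag{3}$$

### 2.3 From densities to square roots

There is no pointwise comparison between the two kinds of second difference, since the square root of a linear function is curved. A telescoping term repairs this. For $x,y\ge0$ put
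$$T(x,y)=\frac{(y-x)^3}{(x+y)^2},\qquad R(x,y)=\frac{(y-x)^4}{(x+y)^3}.$$
Both $|T|$ and $R$ are at most $x+y$. We claim that there are absolute constants $C_1,C_2$ such that, for all $x,y,z\ge0$,
$$(\sqrt x-2\sqrt y+\sqrt z)^2+R(y,z)\le C_1\frac{(x-2y+z)^2}{x+2y+z}+C_2\{T(x,y)-T(y,z)\}.\tag{4}$$

By homogeneity assume $x+2y+z=1$. Put $\sigma=x-2y+z$ and $v=z-x$, so that
$$x=\frac{1+\sigma-2v}4,\qquad y=\frac{1-\sigma}4,\qquad z=\frac{1+\sigma+2v}4.$$
The term in braces is then
$$\Theta=\frac{(v-\sigma)^3}{2(1-v)^2}-\frac{(v+\sigma)^3}{2(1+v)^2}.$$

First let $|\sigma|\le1/2$, so that $|v|\le x+z\le3/4$. At $\sigma=0$ the expression for $\Theta$ equals $2v^4/(1-v^2)^2$. Expanding the two cubes therefore gives
$$\Theta\ge2v^4-C|\sigma|v^2-C\sigma^2\ge v^4-C'\sigma^2.$$
The inequality $|\sqrt{1+w}-1-w/2|\le w^2/2$, valid for $w\ge-1$, gives
$$|\sqrt x-2\sqrt y+\sqrt z|\le2(|\sigma|+v^2).$$
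Also $R(y,z)=(v+\sigma)^4/\{2(1+v)^3\}$. Thus the left side of (4) is at most $C_2(v^4+\sigma^2)$ for an absolute $C_2$. This proves (4) in the first case whenever $C_1\ge C_2(1+C')$.

If $|\sigma|>1/2$, the left side of (4) is at most $5$ and $|\Theta|\le1$. It then suffices that $C_1\ge4(5+C_2)$. This proves the claim.

Now let $(p_k)_{k\in\mathbb Z}$ be probability densities with respect to a common measure, and put $u_k=\sqrt{p_k}$. Let $w_k>0$ be summable, with $|w_{k+1}-w_k|\le\eta w_k$. Then, in $L^2$ norm,
$$\sum_kw_k\|u_{k-1}-2u_k+u_{k+1}\|^2\le C\sum_kw_k\big\{Q(p_{k-1},p_k,p_{k+1})+\eta^2\|u_{k+1}-u_k\|^2\big\}.\tag{5}$$

To prove this, write $T_k=T(p_k,p_{k+1})$ and $R_k=R(p_k,p_{k+1})$. Apply (4) to each consecutive triple, multiply by $w_k$, integrate and sum. All sums converge absolutely, and
$$\sum_kw_k\int(T_{k-1}-T_k)=\sum_k(w_{k+1}-w_k)\int T_k\le\eta\sum_kw_k\int|T_k|.$$
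Since $T_k^2\le2R_k(u_{k+1}-u_k)^2$, we have
$$C_2\eta|T_k|\le R_k+\tfrac12C_2^2\eta^2(u_{k+1}-u_k)^2.$$
The terms $R_k$ cancel against those on the left of (4), leaving (5).

### 2.4 Summation over scales

Fix $\theta_0$ and $d$. The countably many laws $P_{\theta_0+kd}$ have a common dominating measure. Let $u_k$ be their root densities and take $w_k=de^{-|k|d}$, so that $\sum_kw_k\le3$. For a positive integer $m$ with $t=md\le1$, define
$$D_m=\sum_kw_k\|u_{k+m}-u_k\|^2\le3A(t).$$
The same sum defines $D_m$ for larger $m$. The left side of (1) is $D_1$.

The ratios $w_{k\pm m}/w_k$ lie in $[e^{-t},e^t]$. Apply (5) in each residue class modulo $m$, with $\eta=2t$, and use (3). This gives
$$\sum_kw_k\|u_{k-m}-2u_k+u_{k+m}\|^2\le CA(t)B(t)+Ct^2D_m.$$
The parallelogram identity reads
$$2\|u_{k+m}-u_k\|^2+2\|u_k-u_{k-m}\|^2=\|u_{k+m}-u_{k-m}\|^2+\|u_{k-m}-2u_k+u_{k+m}\|^2.$$
Summing it with weights $w_k$, we obtain
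$$4e^{-t}D_m\le e^tD_{2m}+CA(t)B(t)+Ct^2D_m.$$
Hence there is an absolute $t_0\le1/2$ such that, for $t\le t_0$,
$$D_m\le(1+Ct)\big\{\tfrac14D_{2m}+CA(t)B(t)\big\}.$$

Iterate along $t_j=2^jd$, stopping at the least $J\ge0$ with $t_J>t_0$. Then $t_J\le1$, and the product of the factors $1+Ct_j$ is bounded by an absolute constant. Thus
$$D_1\le C4^{-J}A(1)+C\sum_{j<J}4^{-j}A(t_j)B(t_j).$$
Here $4^{-J}\le d^2/t_0^2$. Since $A$ and $B$ are nondecreasing, the $j$th summand is at most $Cd^2\int_{t_j}^{2t_j}A(t)B(t)t^{-3}\,dt$. This proves part (a).

### 2.5 Uniform bounds and regularity

Put
$$\omega(t)=\sup_\theta H(P_\theta,P_{\theta+t}),\qquad \omega_2(t)=\sup_\theta\|\sqrt{p_{\theta-t}}-2\sqrt{p_\theta}+\sqrt{p_{\theta+t}}\|.$$
For $0<\eta\le1$, apply (5) on the lattice $\theta+t\mathbb Z$ with $w_k=(1+\eta)^{-|k|}$. These weights sum to at most $3/\eta$. Keeping only $k=0$ on the left gives
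$$\omega_2(t)^2\le C\{\eta^{-1}A(t)B(t)+\eta\,\omega(t)^2\}.$$
Take $\eta$ to be a small absolute multiple of $\epsilon^2$. Under the assumptions of part (b), for all $\epsilon,t\in(0,1]$,
$$\omega_2(t)\le\epsilon\,\omega(t)+C\epsilon^{-1}\sqrt a\,t^{\gamma/2}.\tag{6}$$
The triangle inequality gives $2\omega(t)\le\omega(2t)+\omega_2(t)$. Therefore
$$(2-\epsilon)\omega(t)\le\omega(2t)+C\epsilon^{-1}\sqrt a\,t^{\gamma/2}.\tag{7}$$
We iterate this from $t\in(1/2,1]$, where $\omega(t)\le\sqrt a$.

If $\gamma<2$, fix $\epsilon$ with $\rho=2^{\gamma/2}/(2-\epsilon)<1$. Then $y(t)=\omega(t)t^{-\gamma/2}$ satisfies $y(t)\le\rho\,y(2t)+C\sqrt a$, so $y(t)\le C\sqrt a$.

If $\gamma>2$, take $\epsilon=t^\kappa$ with $\kappa=(\gamma-2)/4$. Now $y(t)=\omega(t)/t$ satisfies
$$y(t)\le(1+t^\kappa)\{y(2t)+C\sqrt a\,t^\kappa\},$$
and again $y(t)\le C\sqrt a$. These are the two uniform bounds.

In the second case the family is continuous in total variation. It is therefore dominated by a mixture of its members at rational parameters. By (6), $\omega_2(t)\le C\sqrt a\,t^{1+\kappa}$. Consecutive members of the sequence
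$$\theta\longmapsto2^j\big(\sqrt{p_{\theta+2^{-j}}}-\sqrt{p_\theta}\big)$$
thus differ uniformly by $O(2^{-j\kappa})$ in $L^2$. The sequence converges uniformly to a continuous $L^2$-valued function. Its integrals over $[\theta_1,\theta_2]$ converge to $\sqrt{p_{\theta_2}}-\sqrt{p_{\theta_1}}$, so the limit is the derivative of $\sqrt{p_\theta}$. This proves part (b).

To see why $\gamma=2$ is excluded there, let $\Phi_t$ rotate the circle. Let $\nu$ have density $1+\frac1{10}\sum_{j\ge0}2^{-j/2}\cos(2^jz)$ relative to the uniform law. Let $K(z)$ be Bernoulli with mean $\frac12+\frac1{10}\sum_{j\ge0}2^{-j/2}\sin(2^jz)$. Both series are Hölder of exponent $1/2$, so $A(t),B(t)\le Ct$. The law $P_\theta$ has mean
$$\frac12+\frac1{200}\sum_{j\ge0}2^{-j}\sin(2^j\theta).$$
Along $d=2^{-n}$ this gives $H^2(P_0,P_d)\asymp d^2\log^2(1/d)$.

## 3 A sharp Hellinger inequality for convolutions

For translations every parameter value is equivalent, and the error caused by the weights disappears. What remains is an inequality at a single scale. Hardy's inequality reverses its summed form when two monotone densities share a frontier.

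### 3.1 Statements

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all independent random vectors $X,Z$ in $\mathbb R^n$ and all $v\in\mathbb R^n$,*
$$0\le4h_{X+Z}(v)-h_{X+Z}(2v)\le C\,h_X(v)\,h_Z(v).\tag{8}$$
*Consequently, for $0\le J\le\infty$,*
$$h_{X+Z}(v)\le C\sum_{0\le j<J}4^{-j}h_X(2^jv)\,h_Z(2^jv)+4^{-J}h_{X+Z}(2^Jv),\tag{9}$$
*where the last term is absent if $J=\infty$. On the line, the Fisher information satisfies*
$$I(X+Z)\le C\int_0^\infty h_X(t)\,h_Z(t)\,\frac{dt}{t^3}.\tag{10}$$

**Theorem 3.2.** *Let $X,Z$ be independent, with nonincreasing densities on $[0,\infty)$ and distribution functions $F,G$. Then $F\le h_X\le2F$ and $G\le h_Z\le2G$ on $(0,\infty)$. For every $d>0$, with absolute constants,*
$$h_{X+Z}(d)\asymp d^2\int_d^\infty F(t)G(t)\,\frac{dt}{t^3},\qquad I(X+Z)\asymp\int_0^\infty F(t)G(t)\,\frac{dt}{t^3}.$$
*Thus every such pair attains (10), and (9) with $J=\infty$, up to absolute constants.*

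**Corollary 3.3.** *Let $X_1,\dots,X_m$ be independent, with $h_{X_i}(v)\le L|v|^{\alpha_i}$ and $\alpha_i>0$. Put $\gamma=\sum_i\alpha_i$. For $0<|v|\le1$,*
$$h_{X_1+\dots+X_m}(v)\le C\Lambda_\gamma(|v|),$$
*where $C$ depends only on $L$ and the $\alpha_i$. In particular, real summands with $\gamma>2$ have a sum of finite Fisher information. If all $\alpha_i<2$, gamma variables of shapes $\alpha_i$ attain the bound.*

Stam's inequality [6] bounds the information of a sum when a summand already has finite information. Bobkov, Chistyakov and Götze [7, Proposition 4.1] prove finiteness, with an explicit bound, for three densities of bounded variation. Such densities have order one, so their finiteness conclusion is the case $1+1+1>2$. The fractional Blachman–Stam inequalities of Toscani [8] and of Merz and Zacher [9] have the same order on both sides.

The closest product inequalities are those of Varjú [10], discussed in Section 5, and Kittle [11, Lemma 2.7]. Kittle bounds an $L^1$ measure of roughness of a convolution by a product integrated over coarser scales. Inequality (9) has that structure, but for the nonlinear distance that governs sample complexity. Passing from Hellinger distance to $L^1$ and back halves the exponents, which gives nothing beyond data processing.

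### 3.2 Upper bounds

Let $p_k$ be the density of $X+Z+kv$ with respect to a common dominating measure. Apply (2) with $K(z)$ the law of $X+z$ and $\Phi z=z+v$. It gives
$$Q(p_{k-1},p_k,p_{k+1})\le4h_X(v)h_Z(v).$$
The norms in (5) do not depend on $k$, and the parallelogram identity gives
$$\|u_{k-1}-2u_k+u_{k+1}\|^2=4h_{X+Z}(v)-h_{X+Z}(2v).$$
Take $w_k=(1+\eta)^{-|k|}$, divide (5) by $\sum_kw_k$ and let $\eta\downarrow0$. This proves (8). Iteration and the bound $h\le2$ give (9).

For (10), suppose its integral $\mathcal J$ is finite, and put
$$S(s)=\sum_{j\in\mathbb Z}(2^js)^{-2}h_X(2^js)h_Z(2^js).$$
Since $\int_1^2S(s)\,ds/s=\mathcal J$, some $s$ has $S(s)\le\mathcal J/\log2$. By (9), $h_{X+Z}(t)\le C\mathcal Jt^2$ for every $t=2^{-m}s$. Subadditivity of $\sqrt h$ extends this to integer multiples of those points. Weak lower semicontinuity of $H^2$ extends it to all $t$.

Translation is therefore continuous in total variation, so $X+Z$ has a density $p$. The difference quotients of $\sqrt p$ are bounded in $L^2$. Hence $I(X+Z)=4\|(\sqrt p)'\|_2^2\le4C\mathcal J$.

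For two summands in Corollary 3.3, the $j$th product in (9) is at most $C\min\{1,(2^j|v|)^\gamma\}$. Summation gives $C\Lambda_\gamma(|v|)$. Now add the summands one at a time. A partial sum whose exponents total exactly two has every order below two, so one more summand gives order two. Once order two is reached, data processing preserves it.

### 3.3 Matching lower bounds

Let $X$ have a nonincreasing density on $[0,\infty)$. The law of $X+t$ gives no mass to $[0,t)$, and its $L^1$ distance from the law of $X$ is $2F(t)$. Hence $F\le h_X\le2F$, and likewise for $Z$. Since $FG$ is nondecreasing, the series in (9) at $v=d$ is at most $Cd^2\int_d^\infty F(t)G(t)t^{-3}\,dt$. This and (10) give the upper bounds in Theorem 3.2.

Hardy's inequality [12, Theorem 326] gives
$$\sum_{k\ge1}a_k^2/k^2\le4\sum_{k\ge1}(a_k-a_{k-1})^2\qquad\text{whenever }a_0=0.$$
Let $Y\ge0$ have density $p$. Apply this with $a_k=\sqrt{p(y+(k-1)d)}$ and integrate over $y\in[0,d)$. We obtain
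$$h_Y(d)\ge\frac14\,\mathbb E\Big(1+\frac Yd\Big)^{-2}=\frac{d^2}2\int_0^\infty\frac{\Pr(Y\le x)}{(d+x)^3}\,dx.\tag{11}$$
For $Y=X+Z$, independence gives $\Pr(Y\le2t)\ge F(t)G(t)$. Thus
$$h_{X+Z}(d)\ge\frac{d^2}{27}\int_d^\infty F(t)G(t)\,\frac{dt}{t^3}.$$
Since $h_Y(d)\le d^2I(Y)/4$, letting $d\downarrow0$ completes Theorem 3.2.

A gamma variable of shape $\alpha<2$ is a sum of two of shape $\alpha/2$, whose densities are nonincreasing. It therefore has order $\alpha$. The sum in Corollary 3.3 is then gamma of shape $\gamma$, and (11) bounds its modulus below by $c\Lambda_\gamma(d)$.

## 4 Calibrating small noise against a general latent law

The addition law bounds what any pair of singularities can reveal about an affine noise parameter. We then treat scale calibration with a known exterior. A single estimating equation attains the bound whenever the mass near the frontier is comparable to the Hellinger moduli.

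### 4.1 Models and rates

First let $X$ have any law on $\mathbb R^n$, and let $Z$ be bounded and independent of $X$. Let $(\Phi_\theta)$ be a continuous one-parameter group of affine maps. Shifts, dilations, rotations and shears are all allowed. We observe $N$ independent copies of
$$Y=X+b\,\Phi_\theta(Z),\qquad\theta\in[0,\ell],$$
where $\ell>0$ is fixed, and $b>0$ and both laws are known. For $\alpha,\beta>0$ put $\gamma=\alpha+\beta$, $M=Nb^\alpha$ and
$$d_M=\begin{cases}M^{-1/\gamma},&\gamma<2,\\(M\log M)^{-1/2},&\gamma=2,\\M^{-1/2},&\gamma>2.\end{cases}$$

**Theorem 4.1.** *Suppose $h_X(v)\le L|v|^\alpha$ for all $v$, and $H^2(Z,\Phi_tZ)\le L|t|^\beta$ for all $t$. For $M\ge M_0$,*
$$\inf_{\widehat\theta}\sup_{\theta\in[0,\ell]}\Pr\nolimits_\theta\{|\widehat\theta-\theta|>c\,d_M\}\ge\frac18.$$
*The positive constants $c,M_0$ depend only on $\alpha,\beta,L,\ell$, the group and the bound on $Z$. For all $\alpha,\beta\in(0,2)$, some scale model on the line satisfies these assumptions for a finite $L$ and has minimax root mean squared error of order $d_M$, uniformly for small $b$.*

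For two-sided results consider, on the line,
$$Y=X+be^\theta Z,\qquad\theta\in[0,\ell].$$
The law of $X$ is known, and $X\le0$ almost surely. The law of $Z$ is $\nu+u(z)\,dz$, where $\nu$ is a known probability on $[-1,1]$. The unknown $u$ belongs to a class $\mathcal U$ containing zero. Its members have zero mass, keep the law nonnegative, and are supported in $[-s_*,s_*]$, where $0<s_*<1$.

Call the interior *free* if two conditions hold:

- $\nu$ dominates a positive multiple of Lebesgue measure on $[-s_*,s_*]$;
- $\mathcal U$ contains every zero-mass function in $C_c^\infty(-s_*,s_*)$ that is small enough in some fixed $C^m$ norm.

Fix any integer $k\ge0$ if the interior is free, and put $k=0$ otherwise. Define
$$A_b(t)=\sup H^2(X+bW,X+bW').$$
The supremum is over pairs $(W,W')$ independent of $X$, with $|W|,|W'|\le e^\ell$, with $|W-W'|\le t$, and with the same first $k$ moments. By convexity, $A_b(t)\le\sup_{|v|\le bt}h_X(v)$. For $Z_0\sim\nu$ put
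$$B(t)=\sup_{|s|\le t}H^2(Z_0,e^sZ_0),\qquad F(t)=\Pr(X\ge-t),\qquad G(t)=\nu([1-t,1]).$$
With $t_*=(1-s_*)/8$, the two information functions are
$$\Psi_+(d)=d^2\Big\{A_b(1)+\int_d^1A_b(t)B(t)\frac{dt}{t^3}\Big\},\qquad\Psi_-(d)=d^2\int_d^{t_*}F(bt)G(t)\frac{dt}{t^3}.$$

**Theorem 4.2.** *For all $N\ge1$, $b>0$ and $0<d\le d_0$,*
$$\frac14\big(1-C\Psi_+(d)\big)_+^N\le\inf_{\widehat\theta}\sup_{\theta,u}\Pr\{|\widehat\theta-\theta|>d\}\le2e^{-cN\Psi_-(d)}.\tag{12}$$
*The positive constants $c,C,d_0$ do not depend on $N$, $b$ or the law of $X$.*

**Corollary 4.3.**

*(a) Suppose $X$ has a nondecreasing density on $(-\infty,0]$ and $\nu$ has a nondecreasing density on $[-1,1]$. The least sample size giving accuracy $d$ with worst-case error probability at most $\delta$ has order*
$$\frac{\log(1/\delta)}{\Psi_-(d)}.$$
*This holds uniformly over such latent laws, $b>0$, $0<\delta\le1/8$ and sufficiently small $d$.*

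*(b) Suppose $B(t)\le Lt^\beta$ and $G(t)\ge t^\beta/L$ for $0<t\le1$. Suppose also that one of the following holds.*

1. *$h_X(t)\le Lt^\alpha$ and $F(t)\ge t^\alpha/L$ for $0<t\le1$.*
2. *The noise interior is free, and $X$ has a density on a bounded interval ending at zero, smooth and positive inside. At inward depth $x$ from each endpoint it equals $w_\pm(x)x^{r_\pm-1}$, with $w_\pm$ smooth and positive up to zero and $0<\alpha=r_+\le r_-$.*

*Then the minimax absolute and root mean squared errors have order $d_M$ as $M\to\infty$, uniformly for small $b$.*

Part (b), case 2, with uniform $\nu$ has $\beta=1$ and contains [1, Theorem 3.1]. For power-law endpoints the addition of exponents is a beta integral, familiar from endpoint estimation with errors [13]. The transition at $\gamma=2$ is the one studied by Smith [14]. Theorem 4.1 shows that these frontier rates are limits for all laws of the same orders.

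The limit is not a formula for each individual pair. The cusp rate $M^{-1/(2\alpha+1)}$ of [1, Theorem 4.1], where $\beta=1$, is polynomially slower. The pole in [1, Theorem 6.1] has $\beta=1-\alpha$ and misses the limit by one logarithm.

Our estimator combines the monotone crossing and the reciprocal weight of [1, Sections 2.2.1 and 3.2], and needs no pilot. Moment matching in the interior and the Taylor estimate in Section 4.4 also come from [1].

### 4.2 Upper bounds

Put $x_0=4t_*<1/2$ and let $d\le t_*$. Define $\varphi(x)=d/(x+3d)$ for $x\ge-2d$, and $\varphi(x)=1$ for $x<-2d$. The weight
$$\psi=(\varphi-\varphi(x_0))_+$$
is continuous and nonincreasing, takes values in $[0,1]$, and vanishes on $[x_0,\infty)$. For a candidate $\vartheta$ set
$$V(\vartheta)=1-e^{-\vartheta}Y/b,\qquad S(\vartheta)=\frac1N\sum_{i=1}^N\psi(V_i(\vartheta)),\qquad m(\vartheta)=\mathbb E\,\psi(1-Z_0-e^{-\vartheta}X/b).$$
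Only positive observations contribute to $S$, so $S$ is nonincreasing. Since $X\le0$, the known function $m$ is nondecreasing.

At the true parameter, $V(\theta)\ge1-Z\ge0$. A nonzero weight therefore requires $Z>1-x_0>s_*$. Thus $\mathbb ES(\theta)=m(\theta)$ for every $u$. Define
$$\widehat\theta=\sup\{\vartheta\in[0,\ell]:S(\vartheta)\ge m(\vartheta)\},$$
with $\sup\emptyset=0$. By monotonicity,
$$\{|\widehat\theta-\theta|>d\}\subset\{S(\theta+d)\ge m(\theta)\}\cup\{S(\theta-d)\le m(\theta)\}.\tag{13}$$

Fix either sign, and write $V=V(\theta)$, $V'=V(\theta\pm d)$ and $\Delta=|\mathbb E\psi(V')-m(\theta)|$. The difference $\psi(V')-\psi(V)$ has constant sign, and it is zero unless $Y>0$. For $Y>0$, let $x<x'$ be the two values $V,V'$. Then
$$x\ge1-e^d\ge-2d,\qquad x'-x=(1-e^{-d})(1-x).$$
If $x'\le x_0$, the gap $x'-x$ is at least $d/4$, and so
$$\psi(x)-\psi(x')\ge\frac{d^2/4}{(x+3d)(x+13d/4)}\ge\frac{\varphi(x)^2}5.\tag{14}$$
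If $x'>x_0$, the difference is $\psi(x)\ge\psi(x)^2$. In both cases it is at least $\psi(V')^2/5$. Hence $\operatorname{Var}\psi(V')\le5\Delta$. Bernstein's inequality bounds the probability of the corresponding event in (13) by $e^{-N\Delta/11}$.

On $\{V\le2t_*\}$ we have $x\le V$ and $x'\le V+d\le x_0$, so (14) applies. Also $\Pr(V\le2t)\ge F(bt)G(t)$ for $t\le t_*$. Integration by parts now gives
$$5\Delta\ge\mathbb E[\varphi(V)^2;V\le2t_*]\ge\int_0^{2t_*}\frac{2d^2\Pr(V\le x)}{(x+3d)^3}\,dx\ge\frac4{125}\Psi_-(d).$$
This proves the upper bound in (12).

### 4.3 Lower bounds

Suppose $3d\le\min(\ell,1)$, and apply (1) with $\theta_0=0$ and step $3d$. The steps contained in $[0,\min(\ell,1)]$ have total weight at least $\min(\ell,1)/(2e)$. Moreover $\Psi(3d)\le9\Psi(d)$. Any two-stage experiment therefore contains parameters $\theta$ and $\theta'=\theta+3d$ in $[0,\ell]$ with
$$H^2(P_\theta,P_{\theta'})\le C_\ell\Psi(d).\tag{15}$$
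For two hypotheses at parameter distance $3d$ and squared Hellinger distance $H^2$, Le Cam's two-point inequality gives worst-case error probability at least
$$\tfrac14(1-H^2/2)^{2N}\ge\tfrac14(1-H^2)_+^N.\tag{16}$$

**Affine groups.** Choose $R\ge1$ bounding $|\Phi_\theta Z|$ for $\theta\in[0,\ell]$. Let $\Pi$ be radial projection onto the ball of radius $R$. An orbit has speed at most $C(1+|z|)$ at $z$, and $\Pi$ has local Lipschitz constant at most $\min(1,R/|z|)$. Hence
$$|\Pi(\Phi_tz)-\Pi(z)|\le C|t|\qquad\text{for all }z,t.$$
Let $K(z)$ be the law of $X+b\Pi(z)$. This reproduces the model on $[0,\ell]$ and has $A(t)\le Cb^\alpha t^\alpha$. Thus $N\Psi(d)\le CM\Lambda_\gamma(d)$. For $d=cd_M$ with $c$ small, (15) gives $NH^2\le1/2$, and (16) is at least $1/8$. This is the lower bound of Theorem 4.1.

**Scale without moment matching.** Take $R=e^\ell$ and the same kernel. Split a displacement of length $Ct$ into boundedly many steps of length at most $t$. The triangle inequality gives $A(t)\le CA_b(t)$. Then (15) and (16), with $u=0$, prove the lower bound in (12) for $k=0$.

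**Scale with a free interior.** We build the moment matching into an auxiliary kernel. Let $\pi$ be the uniform density on $[-s_*,s_*]$. Choose $\chi_1,\dots,\chi_k\in C_c^\infty(-s_*,s_*)$ with
$$\int x^i\chi_j(x)\,dx=\mathbf 1_{\{i=j\}},\qquad 0\le i\le k.$$
Polynomials times a fixed bump function provide these. Choose $0<\lambda\le1/2$ such that $\lambda\sum_jR^j|\chi_j|\le\pi/4$. For $|w|\le R$ define the probability
$$\kappa_w=\lambda\delta_w+\Big\{(1-\lambda)\pi-\lambda\sum_{j=1}^kw^j\chi_j\Big\}dx.$$
Its first $k$ moments do not depend on $w$. The density in braces lies between $\pi/4$ and $2\pi$ and is Lipschitz in $w$.

Couple $\kappa_w$ with $\kappa_{w'}$ by matching the atoms and matching the continuous parts through their quantiles. Because of the lower bound $\pi/4$, the displacement is at most $C|w-w'|$. Let $K(z)$ be the law of $X+bW$ with $W\sim\kappa_{\Pi(z)}$. Subdividing the path in $w$ again gives $A(t)\le CA_b(t)$. By (15), the auxiliary mixtures satisfy
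$$H^2(\widetilde P_\theta,\widetilde P_{\theta'})\le C\Psi_+(d)$$
at some pair $\theta,\theta'=\theta+3d$ in $[0,\ell]$.

It remains to return to admissible laws. Let $\nu_\theta$ be the law of $e^\theta Z_0$, with moments $m_j(\theta)$. Put
$$\mu_0=\nu_\theta,\qquad\mu_1=\nu_{\theta'}-\sum_{j=1}^k\{m_j(\theta')-m_j(\theta)\}\chi_j\,dx.$$
After rescaling by $e^{-\theta'}$, the correction is supported in $(-s_*,s_*)$, has zero mass, and is $O(d)$ in $C^m$. For small $d$, both $\mu_0$ and $\mu_1$ are therefore admissible laws of the scaled noise, at parameters $\theta$ and $\theta'$. Let $Q_0,Q_1$ be their observation laws.

The two auxiliary noise laws are exactly $\lambda\mu_0+\widetilde\pi\,dx$ and $\lambda\mu_1+\widetilde\pi\,dx$, where
$$\widetilde\pi=(1-\lambda)\pi-\lambda\sum_jm_j(\theta)\chi_j.$$
Freeness gives $0\le\widetilde\pi\,dx\le2\pi\,dx\le C\mu_0$. Consequently
$$\widetilde P_{\theta'}-\widetilde P_\theta=\lambda(Q_1-Q_0),\qquad\widetilde P_{\theta'}+\widetilde P_\theta\le C(Q_0+Q_1).$$
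It follows that
$$H^2(Q_0,Q_1)\le\tau(Q_0,Q_1)\le C\lambda^{-2}\tau(\widetilde P_\theta,\widetilde P_{\theta'})\le C'\Psi_+(d).$$
Now (16) completes Theorem 4.2.

### 4.4 When the bounds match

**Monotone densities.** Take $k=0$. By Theorem 3.2 and reflection, $A_b(t)\le2F(bt)$.

Let $f$ be the density of $\nu$, extended by zero, and put $f_t(x)=e^{-t}f(e^{-t}x)$ for $0<t\le1$. On $[0,1]$ we have $f_t\le f$. The mass of $f_t$ above one is at most $G(t)$. On the negative half-line, $(f_t-f)_+\le f(e^{-t}x)-f(x)$, whose integral is at most $(e^t-1)/2\le t$. Monotonicity also gives $G(t)\ge t/2$. Therefore $B(t)\le6G(t)$.

Since $F$ is concave, $F(bt)\ge tF(b)$ for $t\le1$. For $d\le t_*/2$, the interval $[t_*/2,t_*]$ thus contributes at least $cd^2F(b)$ to $\Psi_-(d)$. This absorbs both the term $d^2A_b(1)$ and the integral over $[t_*,1]$ in $\Psi_+(d)$. Hence $\Psi_+\le C\Psi_-$.

Finally $G(t)\to0$, so $\Psi_+(d)\to0$ as $d\downarrow0$, uniformly in $b$ and the latent law. For small $d$ the left side of (12) is then at least $\frac14e^{-CN\Psi_-(d)}$. This proves Corollary 4.3(a).

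**Power bounds.** In both cases of part (b), $\Psi_-(d)\ge cb^\alpha\Lambda_\gamma(d)$ for $d\le t_*/2$ and small $b$. We show that
$$\Psi_+(d)\le Cb^\alpha\Lambda_\gamma(d).\tag{17}$$
In case 1 this follows from $A_b(t)\le L(bt)^\alpha$.

In case 2 choose $k$ with $2k+2>r_-$, and let $g$ be the latent density. Take any pair $(W,W')$ allowed in $A_b(t)$, and consider an endpoint of exponent $r$. For $y$ within $2Rb$ of it, use
$$\Big(\sqrt{\mathbb Eg(y-bW)}-\sqrt{\mathbb Eg(y-bW')}\Big)^2\le\mathbb E\Big(\sqrt{g(y-bW)}-\sqrt{g(y-bW')}\Big)^2.$$
At depths $O(bt)$, bound the square by the sum of the densities. At greater depth $x$, use $|(\sqrt g)'|\le Cx^{(r-3)/2}$. This window contributes at most
$$C(bt)^r+C(bt)^2\int_{bt}^{3Rb}x^{r-3}\,dx\le Cb^r\Lambda_r(t).$$

Next let $y$ lie at depth $x\ge2Rb$ from its nearer endpoint. Expand $w\mapsto g(y-bw)$ through degree $k$. The polynomial has the same expectation under $W$ and $W'$. The remainder has derivative at most $Cb^{k+1}x^{r-k-2}$ in absolute value, and both observation densities are at least $cx^{r-1}$. This region contributes at most
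$$Ct^2b^{2k+2}\int_{2Rb}^\infty x^{r-2k-3}\,dx\le Cb^rt^2.$$
Summing over the endpoints gives $A_b(t)\le Cb^\alpha\Lambda_\alpha(t)$. Since $\beta>0$, this implies (17) for every $\alpha>0$. The lower rates follow from (12) at $d=cd_M$.

For the upper rates, assume $d_0\le t_*/2$. Compute the estimator $\widehat\theta_j$ at each accuracy $\rho_j=2^jd_M\le d_0$, $0\le j\le J$. The interval $I_j=[\widehat\theta_j-\rho_j,\widehat\theta_j+\rho_j]$ misses $\theta$ with probability at most $2\exp(-c2^{j\min(\gamma,1)})$.

Choose the least $j$ for which $\bigcap_{i=j}^JI_i$ is nonempty, and report its midpoint. If all $I_i$ with $i\ge j$ contain $\theta$, the error is at most $2\rho_j$. The error is always $O(\rho_J)$, since $\rho_J>d_0/2$. Summing the tail bounds gives mean squared error $O(d_M^2)$. This proves Corollary 4.3(b).

**Attainment for all orders.** For $\alpha,\beta\in(0,2)$ take $X=-\Gamma_\alpha$, $Z=e^{-\Gamma_\beta}$ and $\mathcal U=\{0\}$, where the $\Gamma$ are independent gamma variables of the indicated shapes. A dilation of $Z$ is a translation of $\Gamma_\beta$. Section 3.3 therefore gives $h_X(t)\le Ct^\alpha$ and $B(t)\le Ct^\beta$. Also $F(t)\ge ct^\alpha$ and $G(t)\ge ct^\beta$ for $t\le1$. Case 1 applies and completes Theorem 4.1.

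## 5 Entropy of convolutions without logarithmic loss

The entropy that a law lacks between two adjacent scales is comparable to a Hellinger modulus after uniform smoothing. Theorem 3.1 shows that these deficits multiply under convolution, provided they are controlled over a range of nearby scales.

### 5.1 Statement

Let $\operatorname{Ent}$ denote differential entropy in bits. For a bounded real $X$ and an independent $U$ uniform on $[0,1]$, define
$$m_X(r)=\operatorname{Ent}(X+2rU)-\operatorname{Ent}(X+rU).$$
By [10, Lemma 5], this is the missing entropy $1-H(X;r|2r)$ in Varjú's notation.

**Theorem 5.1.** *Let $X,Z$ be independent bounded real variables. Let $r>0$, $\epsilon_1,\epsilon_2\in(0,1]$ and $\epsilon=\epsilon_1\epsilon_2$. Suppose*
$$m_X(2^jr)\le\epsilon_1,\qquad m_Z(2^jr)\le\epsilon_2$$
*for every integer $j$ with $\epsilon\le2^j\le\epsilon^{-1/2}$. Then, with an absolute constant,*
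$$m_{X+Z}(r)\le C\epsilon_1\epsilon_2.$$

Varjú [10, Theorem 2] assumes that both deficits are at most $a<1/2$ at all scales in $(a^3r,a^{-3}r)$. He concludes that $m_{X+Z}(r)\le Ca^2\log^3(1/a)$. Theorem 5.1 gives $Ca^2$ from fewer scales and allows unequal deficits. Kittle [11, Lemma 2.5] obtains a product bound without logarithms for an $L^1$ substitute for entropy, and notes that it does not imply Varjú's theorem.

The product is optimal up to the constant. In the example of [10, Section 1.2], two uniform laws are mixed with atoms of masses $\epsilon_1$ and $\epsilon_2$. As $r\downarrow0$, the three deficits tend to $\epsilon_1$, $\epsilon_2$ and $\epsilon_1\epsilon_2$.

### 5.2 Smoothing each summand

Rescale so that $r=1$. Below, $U,U',U''$ are uniform on $[0,1]$, the variables $\xi,\xi'$ are fair bits, and all auxiliary variables are independent.

For a bounded variable $V$ with bounded density,
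$$\operatorname{Ent}(V+t\xi)-\operatorname{Ent}(V)\asymp h_V(t)\tag{18}$$
with absolute constants. Indeed, let $p,q$ be the densities of $V,V+t$, and put $\rho=(p-q)/(p+q)$. With $\mathsf h$ the binary entropy, the left side is
$$\frac12\int(p+q)\Big\{1-\mathsf h\Big(\frac{1+\rho}2\Big)\Big\}.$$
The expression in braces is comparable to $\rho^2$ on $[-1,1]$, and $\tau\asymp H^2$.

The variable $sU+s\xi$ has the law of $2sU$. For $t=2^ks$ with $k\ge0$, the law of $2tU$ is thus obtained from $sU+t\xi$ by adding further independent scaled bits. Adding an independent variable does not decrease entropy. Hence (18) gives
$$h_{X+sU}(2^ks)\le C\{\operatorname{Ent}(X+2^{k+1}sU)-\operatorname{Ent}(X+sU)\}=C\sum_{i=0}^km_X(2^is).\tag{19}$$
The same holds for $Z$.

Let $s$ be a power of two with $\epsilon\le s\le1$, and put $Y_s=(X+sU)+(Z+sU')$. Apply (9) with $J=\infty$ at $t=2^ks\le1$. While $2^jt\le\epsilon^{-1/2}$, (19) bounds the $j$th product by $C\epsilon(k+j+1)^2$. The remaining terms sum to at most $C\epsilon t^2$, since every modulus is at most two. Therefore
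$$h_{Y_s}(2^ks)\le C\epsilon(k+1)^2,\qquad 2^ks\le1.\tag{20}$$

### 5.3 Removing the extra smoothing

Put $V_s=X+Z+sU+sU'+U''$ for $s\ge0$. By (18), it suffices to prove $h_{V_0}(1)\le C\epsilon$.

For $s=2^{-J}\in[\epsilon,1]$, apply (9) a second time, now to $Y_s$ and $U''$, stopping at $J$. We have $h_{U''}(t)=2t$ for $0\le t\le1$, and $h_{V_s}(1)\le h_{Y_s}(1)$. By (20),
$$h_{V_s}(s)\le C\epsilon\sum_{k<J}4^{-k}(k+1)^22^ks+C\epsilon\,4^{-J}(J+1)^2\le C\epsilon s.\tag{21}$$
For $s<\epsilon$, data processing gives $h_{V_s}(s)\le h_{U''}(s)=2s$.

The variable $V_{2s}$ has the law of $V_s+s(\xi+\xi')$. By convexity and the triangle inequality,
$$H^2(V_s,V_{2s})\le\tfrac12h_{V_s}(s)+\tfrac14h_{V_s}(2s)\le\tfrac32h_{V_s}(s).$$
Also $V_s\to V_0$ in total variation as $s\downarrow0$, because of the summand $U''$. Summing over powers of two below one gives
$$H(V_0,V_1)\le C\sum_{\epsilon\le s<1}\sqrt{\epsilon s}+C\sum_{s<\epsilon}\sqrt s\le C\sqrt\epsilon.$$
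Finally, (21) at $s=1$ yields
$$h_{V_0}(1)^{1/2}\le2H(V_0,V_1)+h_{V_1}(1)^{1/2}\le C\sqrt\epsilon,$$
which proves Theorem 5.1.
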